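# Consistency Thresholds for Tikhonov Regularized Minimum Distance Estimators with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the regularization parameter $\lambda_T$ of a Sobolev-penalized minimum distance estimator may vanish. With $T$ observations and a first stage of effective dimension $J$, the available general theory requires $J/T=O(\lambda_T)$. For linear instrumental regression with one regressor and a first-order penalty, we prove consistency for every, possibly data-driven, $\lambda_T\to0$ with $TJ\lambda_T\to\infty$. Higher dimensions and penalty orders are covered as well. We assume completeness, bounds on densities and variances, $\log^3T\ll J\ll T/\log^5T$, and a many-instrument condition that is automatic if $J\ge\sqrt T$ or if the singular values decay geometrically. For deterministic $\lambda_T$ and nondegenerate errors, the lower bound on $\lambda_T$ is necessary with a series first stage, and consistency fails at the threshold with a kernel first stage. For smooth bounded nonlinear models with one regressor, the same range is sufficient under a separation condition on the residual variance. Without that condition, the bound $J/T$ cannot be lowered.

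**Keywords and phrases:** Minimum Distance, Tikhonov Regularization, Ill-posed Inverse Problems, Many Instruments, Consistency.

**JEL classification:** C13, C14, C26. **AMS classification:** 62G08, 62G20.

## 1 Introduction

Recovering a function from a conditional moment restriction is typically an ill-posed problem. Newey and Powell (2003) and Ai and Chen (2003) stabilize it through a compact parameter set. Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) use an $L^2$ penalty. Gagliardini and Scaillet (GS, 2006) add $\lambda_T$ times a squared Sobolev norm to the minimum distance criterion, and call the minimizer the Tikhonov Regularized (TiR) estimator.

Theorem 1 of GS gives consistency when $\lambda_T$, which may be random, vanishes more slowly than the uniform estimation error of the criterion. Chen and Pouzo (CP, 2012) need only the error at the true function. With a series first stage of dimension $J$, their condition for penalties of Sobolev type is $J/T=O(\lambda_T)$. For linear models, the consistency results known to us for Tikhonov estimators with an estimated operator and no sieve truncation all require at least $T\lambda_T\to\infty$.

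Our purpose is to locate the threshold for consistency when the first stage is large. For one regressor and the penalty of GS, it is $1/(TJ)$. This is smaller than the bound of CP by a factor $J^2$, and it *decreases* as the first stage grows. The reason is that first-stage noise adds a least squares term to the criterion, and this term itself regularizes the problem.

We obtain three results, all under the many-instrument Assumption 3 and the regularity conditions of Appendix 1.

First, in the linear model with $p$ regressors and a penalty of order $s>p/2$, the estimator is consistent for any random $\lambda_T\to0$ with $TJ^{2s/p-1}\lambda_T\to\infty$ (Theorem 1). No source condition, link condition or upper bound on the degree of ill-posedness is used.

Second, this range is sharp for deterministic $\lambda_T$ and nondegenerate errors (Theorem 2). With a series first stage and a nonzero true function, it is necessary and sufficient. With a kernel first stage, consistency fails at every constant multiple of the threshold.

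Third, we treat smooth bounded nonlinear models with $p=s=1$. The same range is sufficient if the residual variance separates the true function from approximate solutions (Theorem 3). Without separation, the estimator can be inconsistent anywhere between $1/(TJ)$ and $J/T$, so the condition of CP is optimal over nonlinear models (Proposition 4).

Section 2 sets out the framework and reviews related work. Sections 3 and 4 deal with linear and nonlinear restrictions, and Section 5 concludes. Proofs are in the Appendices.

## 2 Tikhonov regularization with a large first stage

### 2.1 The conditional moment restriction

We observe an i.i.d. sample $(Y_t,X_t,Z_t)$, $t=1,\dots,T$, with $X\in[0,1]^p$. For a known real-valued function $g$,

$$E[g(Y,\varphi_0(X))\mid Z]=0. \tag{1}$$

Let $\|\cdot\|$ be the norm of $L^2=L^2([0,1]^p)$. Let $H$ be the Sobolev space of integer order $s>p/2$, with $\|\varphi\|_H^2=\sum_{|\alpha|\le s}\|\nabla^\alpha\varphi\|^2$, and put $r=s/p$. GS take $p=s=1$. We suppose $\varphi_0\in\Theta\subset H$, and write $g_\varphi=g(Y,\varphi(X))$ and $Q_\infty(\varphi)=E[E[g_\varphi|Z]^2]$.

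The *linear model* is $g(y,v)=y-v$, with error $U=Y-\varphi_0(X)$. Put $R=X$ in the linear model and $R=(Y,X)$ otherwise. Let $A:L^2(F_R)\to L^2(F_Z)$ be the operator $Au=E[u(R)|Z]$. The norms of these two spaces are $\|\cdot\|_R$ and $\|\cdot\|_Z$.

**Assumption 1 (Identification):** *In the linear model, $A$ is injective. In the nonlinear model, $\varphi_0$ is the only zero of $Q_\infty$ in $\Theta$.*

Below, $c$ and $C$ are positive constants that may change from line to line. Bold letters are vectors of sample values, and "w.p.a.1" means with probability approaching one. Outer probability is understood where measurability is in doubt.

### 2.2 The first stage

We consider criteria of the form

$$Q_T(\varphi)=\frac1T\,\mathbf g_\varphi'W\mathbf g_\varphi, \tag{2}$$

where $W$ is a symmetric positive semidefinite $T\times T$ matrix depending only on $Z_1,\dots,Z_T$. There are two leading cases.

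With a *series* first stage, $W$ is the projection on $J$ functions of the instruments.

With a *kernel* first stage, $Q_T(\varphi)=T^{-1}\sum_t\Omega(Z_t)\hat m(\varphi,Z_t)^2$. Here $\hat m$ is the Nadaraya–Watson regression of $g_\varphi$ on $Z\in\mathbb R^q$ with bandwidth $h$, and $J=h^{-q}$. This is the form that GS compute in their Section 6.2. We do not consider additional smoothing in $(Y,X)$.

**Assumption 2 (First stage):** (i) *The deterministic sequence $J=J_T$ satisfies $\log^3T=o(J)$ and $J\log^5T=o(T)$.*

(ii) *W.p.a.1, $\|W\|\le C$ and $cJ/T\le W_{tt}\le CJ/T$ for all $t$.*

(iii) *For each $\psi\in L^2(F_Z)$, $T^{-1}\boldsymbol\psi'W\boldsymbol\psi\ge c\|\psi\|_Z^2-o_p(1)$.*

Lemma A.1 verifies (ii) and (iii) in both leading cases. The next assumption says that $J$ dominates the number of directions in which the instruments are strong.

**Assumption 3 (Many instruments):** *$A$ is Hilbert–Schmidt, and its singular values $\rho_1\ge\rho_2\ge\cdots$ satisfy*

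$$d_T:=\sum_j\min\{1,\,T\rho_j^2/J\}=o(J).$$

In the linear model, the Hilbert–Schmidt property follows from the density bounds in Condition B.1. The requirement on $d_T$ then holds in each of the following cases.

(a) $J\ge c\sqrt T$, with no further restriction on $A$, since $d_T=o(T/J)$ by dominated convergence.

(b) $\rho_j=O(e^{-cj})$, since $d_T=O(\log T)$.

(c) $\rho_j=O(j^{-a})$ with $a>1/2$ and $T=o(J^{2a+1})$, since $d_T=O((T/J)^{1/(2a)})$.

### 2.3 The TiR estimator and its implicit penalty

**Definition 1:** *The TiR estimator minimizes $Q_T(\varphi)+\lambda_T\|\varphi\|_H^2$ over $\Theta$, where $\lambda_T>0$. An approximate TiR estimator is any random $\hat\varphi\in H$ such that*

$$Q_T(\hat\varphi)+\lambda_T\|\hat\varphi\|_H^2\le Q_T(\varphi_0)+o_p(J/T)+\lambda_TO_p(1). \tag{3}$$

Inequality (3) holds for minimizers over any set containing $\varphi_0$. After rescaling $\lambda_T$, it covers every penalty $G\ge c\|\cdot\|_H^2-C$ with $G(\varphi_0)<\infty$. Since $Q_T(\varphi_0)=O_p(J/T)$, it also allows a uniformly consistent estimate of $\Omega$.

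The source of our results is the identity

$$E[Q_T(\varphi)\mid\mathbf Z]=\frac1T\,E[\mathbf g_\varphi|\mathbf Z]'\,W\,E[\mathbf g_\varphi|\mathbf Z]+\frac1T\sum_tW_{tt}\operatorname{Var}(g_\varphi|Z_t). \tag{4}$$

In the linear model, the last term is a least squares criterion with weight of order $J/T$. Against this weight, the Sobolev penalty leaves about $(J/(T\lambda_T))^{1/(2r)}$ directions free. We show that $Q_T$ follows (4) uniformly as long as this number is $o(J)$. This leads to the threshold

$$\underline\lambda_T:=\frac1{TJ^{2r-1}}. \tag{5}$$

### 2.4 Relation to earlier work

Theorem 1 and Proposition 2 of GS require $T^b\lambda_T\to\infty$, where $\sup_\Theta|Q_T-Q_\infty|=O_p(T^{-b})$. The supremum is at least $Q_T(\varphi_0)$, whose conditional mean has order $J/T$. The condition $J/T=O(\lambda_T)$ of CP is also used by Chen, Liao and Wang (2023, Lemma B.1). These arguments rest on the compactness of Sobolev balls. They do not reach our range, where the bound that they give on $\|\hat\varphi\|_H$ diverges.

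In linear models, the error bounds of Darolles et al. (2011), Bennett et al. (2023) and Tan and Syrgkanis (2026) do not vanish when $T\lambda_T\to0$. Under a geometric spectrum, the variance term in Proposition 4 of GS has order $1/(T\lambda_T\log^\beta(1/\lambda_T))$. It diverges at $\lambda_T=T^{-1-\epsilon}$, a value that their conditions exclude.

Sieve estimators need no penalty when the dimension for $\varphi$ is comparable to $J$ and $J$ grows slowly (Blundell, Chen and Kristensen (2007), Chen and Christensen (2018)). Their variance bound is essentially of order $J/(T\rho_J^2)$ or larger. Under Assumption 3 this quantity diverges, so we work in the opposite regime.

The decomposition (4) is not new. The bias of two-stage least squares toward ordinary least squares goes back to Nagar (1959) and Bekker (1994). Han and Phillips (2006) and Newey and Windmeijer (2009) study the variance term for finite-dimensional parameters, and the former note that it can contribute to identification. Anchor regression (Rothenhäusler et al. (2021)) mixes the two criteria deliberately. Van der Laan, Kallus and Bibaut (2025) remove the variance term from nonparametric instrumental regression by a jackknife. Our contribution is to show when this term overcomes ill-posedness, and to determine the resulting threshold. To avoid a logarithmic loss, we use a matrix inequality of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024).

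## 3 Consistency under linear moment restrictions

### 3.1 A sufficient condition

**Theorem 1:** *In the linear model, let Assumptions 1–3 and Conditions B.1 and B.2 hold. Let $(\lambda_T)$ be any positive random sequence such that*

$$\lambda_T\xrightarrow{p}0\qquad\text{and}\qquad\lambda_T/\underline\lambda_T\xrightarrow{p}\infty. \tag{6}$$

*Then every approximate TiR estimator satisfies $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$.*

**Proof:** See Appendix 3.

The parameter $\lambda_T$ may depend on the data in any way. In particular, any selection rule gives a consistent estimator once it is truncated to an interval whose endpoints satisfy (6).

To illustrate, take $p=s=q=1$. With $h\asymp T^{-1/5}$ and $\rho_j=O(j^{-a})$ for some $a>2$, the lower bound on $\lambda_T$ falls from $J/T\asymp T^{-4/5}$ to $T^{-6/5}$. With $J\asymp\sqrt T$, it falls from $T^{-1/2}$ to $T^{-3/2}$, whatever the singular values.

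### 3.2 Sharpness of the threshold

**Theorem 2:** *In the linear model, let Assumptions 1–3 and Conditions B.1–B.3 hold. Let $\hat\varphi$ be the TiR estimator with $\Theta=H$ and a deterministic sequence $(\lambda_T)$.*

(i) *With the series first stage of Condition B.4 and $\varphi_0\ne0$, $\hat\varphi$ is consistent if and only if (6) holds.*

(ii) *With the kernel first stage of Condition B.5, $\hat\varphi$ is inconsistent whenever $\lambda_T/\underline\lambda_T$ has a limit point in $(0,\infty)$.*

**Proof:** See Appendix 4.

The failure occurs in every model that satisfies the assumptions, not only in a least favorable one. Within Assumption 3, the threshold therefore depends neither on the degree of ill-posedness nor on the smoothness of $\varphi_0$.

## 4 Consistency under nonlinear moment restrictions

In this section $p=s=1$, so that $\underline\lambda_T=1/(TJ)$. Condition B.6 makes $g$ smooth and the functions in $\Theta$ uniformly bounded. Condition B.7 gives $TW_{tt}/J$ a limit $\omega(Z_t)$. The implicit penalty is then

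$$V(\varphi):=E[\omega(Z)\operatorname{Var}(g_\varphi|Z)].$$

**Theorem 3:** *In the nonlinear model, let Assumptions 1–3 and Conditions B.1, B.6 and B.7 hold. Let $\hat\varphi$ be the TiR estimator, with $(\lambda_T)$ satisfying (6).*

(i) *Suppose that for every sequence $(\varphi_n)$ in $\Theta$,*

$$Q_\infty(\varphi_n)\to0\ \text{ and }\ \limsup_nV(\varphi_n)\le V(\varphi_0)\quad\Longrightarrow\quad\|\varphi_n-\varphi_0\|\to0. \tag{7}$$

*Then $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$.*

(ii) *Suppose instead that $(\lambda_T)$ is deterministic and that some deterministic $\varphi_T\in\Theta$ satisfy*

$$Q_\infty(\varphi_T)+\lambda_T\|\varphi_T\|_H^2=o(J/T)\qquad\text{and}\qquad\limsup_TV(\varphi_T)<V(\varphi_0).$$

*Then $\|\hat\varphi-\varphi_0\|\ge\epsilon$ w.p.a.1, for some $\epsilon>0$.*

**Proof:** See Appendix 5.

Condition (7) plays the role of Condition (11) in GS, with the residual variance in place of the explicit penalty.

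As an example, let $g(y,v)=y_1-y_2\tau(v)$, which includes logistic, exponential and multiplicative specifications. Suppose that $(Y_1,Y_2)$ is bounded, $|Y_2|\ge c$, $\tau$ is smooth with nonvanishing derivative, and $u\mapsto E[Y_2u(X)|Z]$ is injective on $L^2$. If $Q_\infty(\varphi_n)\to0$, then $u_n=\tau\circ\varphi_n-\tau\circ\varphi_0$ tends weakly to zero. Hence

$$V(\varphi_n)-V(\varphi_0)=E[\omega(Z)Y_2^2u_n(X)^2]+o(1)\ge c\|\varphi_n-\varphi_0\|^2+o(1),$$

and (7) holds. In other models, oscillations can reduce the residual variance.

**Proposition 4:** *Let $Z$ be uniform on $[0,1]$, and let the first stage satisfy Assumption 2 and Condition B.7. Let $(\lambda_T)$ be deterministic, with $TJ\lambda_T\to\infty$ and $\lambda_T=o(J/T)$. There is a model with $g(y,v)=v+2y\cos v$, satisfying Assumptions 1 and 3 and Conditions B.1 and B.6, in which the TiR estimator is inconsistent. A single model serves for all such sequences with $\lambda_T=o(J/(T\log^2T))$.*

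**Proof:** See Appendix 5.

This model has the same limit criterion $Q_\infty$ as a linear model covered by Theorem 1. Below $J/T$, consistency thus cannot be decided from $Q_\infty$ and the penalty alone.

## 5 Concluding remarks

With many instruments, the variance term of the criterion can take over the task of overcoming ill-posedness. The Sobolev penalty then only has to keep the number of free directions below $J$. Our results concern consistency, and do not say that very small values of $\lambda_T$ give good rates. We leave open the threshold when Assumption 3 fails, the kernel case with $\lambda_T=o(\underline\lambda_T)$, and nonsmooth moment functions.

## Appendix 1: Regularity conditions

**B.1:** *$X$ has a conditional density $f(x|z)\le C$ and a marginal density $f_X\ge c$ on $[0,1]^p$.*

**B.2:** *$E[U^2|Z]\le C$.*

**B.3:** *$\varepsilon=Y-E[Y|X,Z]$ satisfies $E[\varepsilon^2|X,Z]\ge c$ and $E[\varepsilon^4|X,Z]\le C$.*

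In B.4 and B.5, $Z$ takes values in $[0,1]^q$ and has a density with $c\le f_Z\le C$.

**B.4:** *$W$ is the orthogonal projection on the column space of the matrix with rows $b(Z_t)'$. The $J$ components of $b$ are orthonormal in $L^2([0,1]^q)$, and $cJ\le|b(z)|^2\le CJ$. The distance from any square integrable function to their span tends to zero.*

**B.5:** *$W=\mathsf K'\operatorname{diag}(\Omega(Z_t))\mathsf K$ and $J=h^{-q}$, where $c\le\Omega\le C$ and*

$$\mathsf K_{ti}=K((Z_t-Z_i)/h)\Big/\sum_lK((Z_t-Z_l)/h).$$

*The kernel $K$ is a compactly supported Lipschitz probability density with $K(0)>0$.*

**B.6:** *$p=s=1$. The set $\Theta$ is relatively closed in $H$ for the norm $\|\cdot\|$, and its elements take values in a fixed compact interval $\mathcal I$. The function $g$ and its first four derivatives in $v$ are continuous in $v$, and bounded uniformly in $y$ for $v$ in compact sets.*

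**B.7:** *$T^{-1}\sum_t|TW_{tt}/J-\omega(Z_t)|\xrightarrow{p}0$ for a function $\omega$ with $c\le\omega\le C$.*

Piecewise polynomials of fixed degree on equal cubes satisfy B.4. Under B.5 with continuous $f_Z$ and $\Omega$, B.7 holds with $\omega=\Omega\int K^2/f_Z$, by uniform consistency of kernel density estimators away from the boundary. Under B.6, the sets $\{\varphi\in\Theta:\|\varphi\|_H\le C\}$ are compact in the sup norm, so the TiR estimator exists.

We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms of linear maps.

**Lemma A.1:** *Under Assumption 2 (i) and either B.4 or B.5, Assumptions 2 (ii) and (iii) hold. Under B.5, for every $\epsilon>0$ there is an orthogonal projection $P$, depending only on $\mathbf Z$, such that w.p.a.1*

$$\operatorname{rank}P\le C_\epsilon J,\qquad\|W^{1/2}(I-P)\|_{HS}^2\le\epsilon J. \tag{8}$$

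**Proof:** *Series.* Apply inequality (9) below to the centered version of $T^{-1}\sum_tb(Z_t)b(Z_t)'$, for which $\sigma^2$, $v^2$ and $\bar G$ are $O(J/T)$. The eigenvalues of this Gram matrix then lie in $[c,C]$ w.p.a.1, so $W_{tt}\asymp|b(Z_t)|^2/T\asymp J/T$. If $\psi_J$ is the best approximation of $\psi$ in the span of $b$, then $|(I-W)\boldsymbol\psi|^2\le|\boldsymbol\psi-\boldsymbol\psi_J|^2=o_p(T)$. This gives (iii).

*Kernel.* Fix a small $\eta>0$ and divide $[0,1]^q$ into equal cubes with side between $\eta h/2$ and $\eta h$. By Chernoff's inequality, w.p.a.1 every cube contains a number of sample points of order $T/J$. Hence $\mathsf K_{ti}\le C(J/T)1\{|Z_t-Z_i|\le Ch\}$, and $\mathsf K_{ti}\ge cJ/T$ when $|Z_t-Z_i|\le ch$. The row and column sums of $\mathsf K$ are bounded and $\sum_t\mathsf K_{ti}^2\asymp J/T$, which gives (ii). For continuous $\psi$, $\max_t|(\mathsf K\boldsymbol\psi)_t-\psi(Z_t)|\to0$. Density of continuous functions and $\|\mathsf K\|\le C$ give (iii).

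Let $P$ project on the vectors that are constant on each cube. Its rank is $O(\eta^{-q}J)$. Each row of $\mathsf K(I-P)$ has at most $CT/J$ nonzero entries, all bounded by $C\eta J/T$. So $\|\mathsf K(I-P)\|_{HS}^2\le C\eta^2J$, and (8) follows.

## Appendix 2: Uniform expansion of the criterion

We work on the event where the bounds of Assumption 2 (ii) hold. There $\sum_iW_{it}^2\le\|W\|W_{tt}\le CJ/T$ and $\|W\|_{HS}^2\le CJ$. Put $L=\log T$, and let $\kappa=\kappa_T$ be any deterministic sequence with $1\le\kappa=o(J)$. Symbols $o_p$ that multiply an expression in a function are uniform in that function.

### A.2.1 Random matrix bounds

Let $G=\sum_tG_t$ be a sum of independent centered $n_1\times n_2$ random matrices with $\|G_t\|\le\bar G$ a.s. Put

$$\sigma^2=\max\{\|EGG'\|,\|EG'G\|\},\qquad v^2=\sup_{\|F\|_{HS}\le1}E[(\operatorname{tr}F'G)^2],\qquad\ell=\log(n_1+n_2).$$

Then, for a universal constant $C$,

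$$E\|G\|\le C(\sigma+v\ell^{3/2}+\bar G\ell^2). \tag{9}$$

Indeed, for self-adjoint matrices, Theorem 1.4 of Bandeira, Boedihardjo and van Handel (2023, arXiv numbering) gives the bound $2\sigma+C(v^{1/2}\sigma^{1/2}\ell^{3/4}+\bar G^{1/3}\sigma^{2/3}\ell^{2/3}+\bar G\ell)$. Self-adjoint dilation and Young's inequality yield (9).

**Lemma A.2:** *Treat $W$ as fixed. Let $\eta_1,\dots,\eta_T$ be independent centered vectors in $\mathbb R^n$, with $\log n=O(L)$, $|\eta_t|^2\le C\kappa$ and $E\eta_t\eta_t'\preceq CI$.*

(i) *If a fixed matrix $B$ has at most $T$ rows, $\|B\|\le C$, and columns with $|b_t|^2\le CJ/T$, then $E\|\sum_tb_t\eta_t'\|\le C\|B\|_{HS}+o(\sqrt J)$.*

(ii) $E\|\sum_{i,t}W_{it}\eta_i\eta_t'-\sum_tW_{tt}E\eta_t\eta_t'\|=o(J)$.

**Proof:** Let $B$ be any fixed matrix with columns $b_t$ and polynomially many rows, and let $G=\sum_tb_t\eta_t'$. Then $EGG'\preceq C\kappa BB'$ and $EG'G\preceq C\|B\|_{HS}^2I$. Also $\sum_tE(b_t'F\eta_t)^2\le C\|B\|^2\|F\|_{HS}^2$. By (9),

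$$E\|G\|\le C\Big(\|B\|_{HS}+(\sqrt\kappa+L^{3/2})\|B\|+\sqrt\kappa L^2\max_t|b_t|\Big). \tag{10}$$

Together with Assumption 2 (i), this proves (i).

For the diagonal part of (ii), take $G_t=W_{tt}(\eta_t\eta_t'-E\eta_t\eta_t')$. Since $E(\eta_t'F\eta_t)^2\le C\kappa\|F\|_{HS}^2$, we have $\sigma^2,v^2\le C\kappa J^2/T$ and $\bar G\le C\kappa J/T$. So (9) gives $o(J)$.

For the off-diagonal part, we use the standard decoupling identity

$$\sum_{i\ne t}W_{it}\eta_i\eta_t'=4E_{\mathcal S}\sum_{i\in\mathcal S}\eta_i\beta_i',\qquad\beta_i=\sum_{t\notin\mathcal S}W_{it}\eta_t,$$

where $\mathcal S$ is a uniform random subset of $\{1,\dots,T\}$. Fix $\mathcal S$, and let $\Gamma$ have columns $\beta_i$, $i\in\mathcal S$. Then

$$E\|\Gamma\|_{HS}\le C\sqrt{\kappa J},\qquad E\|\Gamma\|\le C\sqrt J,\qquad E\max_i|\beta_i|\le C\sqrt{\kappa JL/T}.$$

The first bound follows from $E|\beta_i|^2\le C\kappa J/T$. The second is part (i) for a submatrix of $W$. For the third, changing $\eta_t$ changes $|\beta_i|$ by at most $C\sqrt\kappa|W_{it}|$. By the bounded differences inequality, $|\beta_i|-E|\beta_i|$ is therefore sub-Gaussian with variance proxy $C\kappa J/T$.

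Now apply (10) with $B=\Gamma$, conditionally on $(\eta_t)_{t\notin\mathcal S}$:

$$E\Big\|\sum_{i\in\mathcal S}\eta_i\beta_i'\Big\|\le C\Big(\sqrt{\kappa J}+L^{3/2}\sqrt J+\kappa\sqrt{JL^5/T}\Big)=o(J).$$

The bound does not depend on $\mathcal S$, which proves (ii).

### A.2.2 The conditional mean

Since $A$ is Hilbert–Schmidt, $(Au)(z)=\langle a_z,u\rangle_R$ with $E\|a_Z\|_R^2<\infty$. Let $w$ be bounded. The law of large numbers in Hilbert spaces, applied to $w(Z)a_Z$ and $w(Z)a_Z\otimes a_Z$, gives

$$\frac1T\sum_tw(Z_t)(Au)(Z_t)^k=E[w(Z)(Au)(Z)^k]+o_p(1)\|u\|_R^k,\qquad k=1,2. \tag{11}$$

The same holds for any other Hilbert–Schmidt operator. Define

$$\bar Au=((Au)(Z_t))_t,\quad Mu=W^{1/2}\bar Au,\quad Nu=W^{1/2}(\mathbf u-\bar Au),\quad D(u)=\sum_tW_{tt}\operatorname{Var}(u(R)|Z_t).$$

**Lemma A.3:** (i) *There is a decomposition $\bar A=\bar A_1+\bar A_2$, depending only on $\mathbf Z$, with $\operatorname{rank}\bar A_1\le k_T=o(J)$ and $\|\bar A_2\|=o_p(\sqrt J)$.*

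(ii) $T^{-1}|Mu|^2\ge c\|Au\|_Z^2-o_p(1)\|u\|_R^2$.

**Proof:** (i) At most $d_T$ singular values satisfy $T\rho_j^2>J$. On the orthogonal complement of their singular functions, the squared Hilbert–Schmidt norm of $\bar A$ has expectation at most $Jd_T$. The $k$-th squared singular value of this restriction is thus $O_p(Jd_T/k)$. For $k=\lceil\sqrt{Jd_T}\rceil$ it is $o_p(J)$. Take $k_T=d_T+k$.

(ii) Choose finitely many $u_i$ in the unit ball whose images form an $\epsilon$-net of its image under $A$. For $u$ in the ball and a suitable $i$, (11) gives $T^{-1/2}|M(u-u_i)|\le C\epsilon+o_p(1)$. Assumption 2 (iii) for the functions $Au_i$ then gives $T^{-1/2}|Mu|\ge\sqrt c\|Au\|_Z-C\epsilon-o_p(1)$. Let $\epsilon\to0$ and use homogeneity.

### A.2.3 The expansion

Call a map $\phi$ from the range of $R$ into $\ell^2$, possibly depending on $T$, *admissible* if it has the following three properties:

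(a) $|\phi(R)|^2\le C\kappa$;

(b) $E[\langle\theta,\phi(R)\rangle^2|Z]\le C|\theta|^2$ for all $\theta\in\ell^2$;

(c) $\sum_{k\notin\mathcal N}E[\phi_k(R)^2|Z]\le C/T$ for a set $\mathcal N$ of at most $T^C$ coordinates.

**Lemma A.4:** *Let $\phi$ be admissible. Uniformly over $u=\langle\theta,\phi\rangle$,*

$$\mathbf u'W\mathbf u=|Mu|^2+D(u)+o_p(1)\big(|Mu|^2+J|\theta|^2\big). \tag{12}$$

*In the linear model under B.2, with $A_Uu:=E[Uu(X)|Z]$,*

$$\mathbf U'W\mathbf u=\sum_tW_{tt}(A_Uu)(Z_t)+o_p(1)\big(J+|Mu|^2+J|\theta|^2\big). \tag{13}$$

**Proof:** Expectations are conditional on $\mathbf Z$. Put $\eta_t=\phi(R_t)-E\phi(R_t)$, so that $Nu=W^{1/2}(\langle\theta,\eta_t\rangle)_t$. Let $\Pi$ be the orthogonal projection on the range of $W^{1/2}\bar A_1$. By Lemma A.3 (i) and property (b),

$$|(I-\Pi)Mu|=o_p(\sqrt J)|\theta|.$$

Apply Lemma A.2 to the coordinates in $\mathcal N$, taking $B=\Pi W^{1/2}$ in part (i). This matrix has $\|B\|_{HS}^2\le Ck_T$ and $|b_t|^2\le W_{tt}$. By (c), the other coordinates contribute to $\theta\mapsto Nu$ an operator with expected squared Hilbert–Schmidt norm $O(J/T)$. They change $|Nu|$ and $D(u)^{1/2}$ by $o_p(1)|\theta|$. Since $D(u)\le CJ|\theta|^2$, we obtain

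$$|Nu|^2=D(u)+o_p(J)|\theta|^2,\qquad|\Pi Nu|=o_p(\sqrt J)|\theta|.$$

Now $\mathbf u'W\mathbf u=|Mu+Nu|^2$ and

$$|\langle Mu,Nu\rangle|\le|Mu|\,|\Pi Nu|+|(I-\Pi)Mu|\,|Nu|.$$

This proves (12).

For (13), put $\xi=W^{1/2}\mathbf U$. Then $E|\xi|^2\le CJ$ and $E|\Pi\xi|^2\le Ck_T$. Splitting with $\Pi$ as before gives

$$|\langle\xi,Mu\rangle|\le o_p(\sqrt J)|Mu|+o_p(J)|\theta|.$$

Next, $\langle\xi,Nu\rangle=\langle\theta,\sum_{i,t}W_{it}U_i\eta_t\rangle$, and its mean is $\sum_tW_{tt}(A_Uu)(Z_t)$. By independence,

$$E\Big|\sum_tW_{tt}(U_t\eta_t-EU_t\eta_t)\Big|^2\le C\kappa J^2/T,\qquad E\Big|\sum_{i\ne t}W_{it}U_i\eta_t\Big|^2\le C\kappa\|W\|_{HS}^2.$$

Both bounds are $o(J^2)$, which proves (13).

### A.2.4 Sobolev coordinates

We use two standard facts (Edmunds and Triebel (1996), Adams and Fournier (2003)). First, $L^2$ has an orthonormal basis $(e_k)$ that is an orthogonal basis of $H$, with $w_k:=\|e_k\|_H^2\asymp k^{2r}$ nondecreasing. Second, $\|u\|_\infty\le C\|u\|^{1-1/(2r)}\|u\|_H^{1/(2r)}$. Therefore

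$$\|u\|_\infty^2\le C\kappa\|u\|_\kappa^2,\qquad\text{where }\|u\|_\kappa^2:=\|u\|^2+\kappa^{-2r}\|u\|_H^2. \tag{14}$$

The functions $\tilde e_k=e_k/\|e_k\|_\kappa$ form an orthonormal basis for $\|\cdot\|_\kappa$. The map $\phi=(\tilde e_k)_k$ is admissible: (a) follows from (14), (b) from B.1, and (c) from B.1 and $\sum_{k>n}\|\tilde e_k\|^2\le C\kappa^{2r}n^{1-2r}$. In the linear model, (12) and (13) thus hold for all $u\in H$, with $|\theta|=\|u\|_\kappa$.

## Appendix 3: Consistency in the linear model

By B.1, the norms $\|\cdot\|$ and $\|\cdot\|_R$ are equivalent.

**Lemma A.5:** *The operator $A_U$ is Hilbert–Schmidt, and uniformly over $u\in H$,*

$$J^{-1}D(u)\ge c\|u\|^2-C\|Au\|_Z^2-o_p(1)\|u\|_\kappa^2,$$

$$J^{-1}\Big|\sum_tW_{tt}(A_Uu)(Z_t)\Big|\le C\|A_Uu\|_Z+o_p(1)\|u\|.$$

**Proof:** Let $\bar f=T^{-1}\sum_tf(\cdot|Z_t)$, so that $\|\bar f-f_X\|=O_p(T^{-1/2})$. The lower bound on $W_{tt}$ gives

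$$J^{-1}D(u)\ge c\Big(\int u^2\bar f-T^{-1}|\bar Au|^2\Big).$$

By (14), $|\int u^2(\bar f-f_X)|\le\|u\|_\infty\|u\|\,\|\bar f-f_X\|\le O_p(\sqrt{\kappa/T})\|u\|_\kappa^2$. The first inequality now follows from $f_X\ge c$ and (11).

The kernel of $A_U$ is $E[U|X=x,Z=z]f(x|z)$. Its squared $L^2$ norm in $x$ is at most $CE[U^2|Z=z]\le C$, so $A_U$ is Hilbert–Schmidt. The second inequality follows from $W_{tt}\le CJ/T$, the Cauchy–Schwarz inequality and (11) for $A_U$.

We also use a form of Ehrling's lemma. If $B$ is compact and $A$ is bounded and injective on the same Hilbert space, then for every $\epsilon>0$ there is $C_\epsilon$ with

$$\|Bu\|\le\epsilon\|u\|+C_\epsilon\|Au\|. \tag{15}$$

Otherwise there would be unit vectors with $\|Bu_n\|>\epsilon+n\|Au_n\|$. Then $Au_n\to0$, so $u_n\to0$ weakly and $Bu_n\to0$, a contradiction.

**Proof of Theorem 1:** Put $\mu=T\lambda_T/J$, so that $\mu J^{2r}=\lambda_T/\underline\lambda_T$. By (6), there is a deterministic $a_T\to\infty$ with $\mu J^{2r}\ge a_T^{2r}$ w.p.a.1. Take $\kappa=\max\{1,J/a_T\}$. Then

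$$\kappa=o(J)\qquad\text{and}\qquad\kappa^{-2r}\le\mu\quad\text{w.p.a.1}. \tag{16}$$

Let $\Delta=\hat\varphi-\varphi_0$ and $\mathcal E=\|\Delta\|^2+\mu\|\Delta\|_H^2$. W.p.a.1, $\mathcal E$ dominates both $\|\Delta\|_\kappa^2$ and $(1+\mu)\|\Delta\|^2$.

Multiply (3) by $T/J$ and use $\|\hat\varphi\|_H^2\ge\frac12\|\Delta\|_H^2-\|\varphi_0\|_H^2$. For some nonnegative $\zeta_T=O_p(1)$,

$$J^{-1}(\boldsymbol\Delta'W\boldsymbol\Delta-2\mathbf U'W\boldsymbol\Delta)+\tfrac12\mu\|\Delta\|_H^2\le\mu\zeta_T+o_p(1).$$

By Lemmas A.4 and A.5, there is $c_1>0$ such that, w.p.a.1,

$$\frac{|M\Delta|^2}{2J}+2c_1\mathcal E\le C\|A\Delta\|_Z^2+C\|A_U\Delta\|_Z+\mu\zeta_T+o_p(1).$$

We have $(1+\mu)J/T=J/T+\lambda_T\xrightarrow{p}0$. So $1/(2J)$ exceeds any fixed multiple of $(1+\mu)/T$ w.p.a.1. Lemma A.3 (ii) then shows that, for every fixed $\Lambda$, w.p.a.1,

$$c_1\mathcal E+\Lambda(1+\mu)\|A\Delta\|_Z^2\le C\|A_U\Delta\|_Z+\mu\zeta_T+o_p(1). \tag{17}$$

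Fix $0<\epsilon\le c_1/2$. Apply (15) to $A_U$ on $L^2$, and to the embedding of $H$ in $L^2$. This gives

$$C\|A_U\Delta\|_Z\le2\epsilon+\epsilon\|\Delta\|^2+C_\epsilon\|A\Delta\|_Z^2,\qquad\epsilon^{-1}\|\Delta\|^2\le c_1\|\Delta\|_H^2+C_\epsilon\|A\Delta\|_Z^2.$$

With $\Lambda=C_\epsilon$, (17) yields $(c_1/2+\mu/\epsilon)\|\Delta\|^2\le2\epsilon+\mu\zeta_T+o_p(1)$. Hence

$$\|\Delta\|^2\le4\epsilon/c_1+\epsilon\zeta_T+o_p(1).$$

Since $\zeta_T$ does not depend on $\epsilon$, the theorem follows.

## Appendix 4: Sharpness of the threshold

We prove Theorem 2. Sufficiency in part (i) is Theorem 1.

### A.4.1 The regularization parameter must vanish

Suppose $\varphi_0\ne0$ and $\lambda_T\ge\lambda_0>0$ along a subsequence. For $0<a<1$, we have $Q_T((1-a)\varphi_0)\le Ca^2+o_p(1)$. By optimality of $\hat\varphi$,

$$\|\hat\varphi\|_H^2\le(1-a)^2\|\varphi_0\|_H^2+Ca^2/\lambda_0+o_p(1).$$

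For small $a$, this places $\hat\varphi$ w.p.a.1 in a ball of $H$ that does not contain $\varphi_0$. The ball is compact in $L^2$, so $\hat\varphi$ is inconsistent.

### A.4.2 A lower bound for the variance

Put $\mu=T\lambda_T/J$, and pass to a subsequence on which $\mu J^{2r}\le\bar a<\infty$. In the kernel case, suppose also that $\mu J^{2r}\ge\underline a>0$. It remains to prove inconsistency along this subsequence.

Define $S:H\to\mathbb R^T$ by $Su=W^{1/2}\mathbf u$, and let $S^*$ be its adjoint. Then

$$\hat\varphi=\Psi\mathbf Y=\sum_t\psi_tY_t,\qquad\Psi:=\Sigma S^*W^{1/2},\qquad\Sigma:=(S^*S+J\mu)^{-1},$$

where the functions $\psi_t\in H$ depend only on $(\mathbf X,\mathbf Z)$. We bound $\sum_t\|\psi_t\|^2$ from below.

*Step 1: coercivity.* Combine (12) with Lemmas A.3 (ii) and A.5, using $T/J\to\infty$ to absorb the term $C\|Au\|_Z^2$. There is $c_2>0$ such that, for every sequence $1\le\kappa=o(J)$, the event

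$$\mathcal C(\kappa):=\big\{|Su|^2+J\kappa^{-2r}\|u\|_H^2\ge c_2J\|u\|^2\text{ for all }u\in H\big\}$$

has probability tending to one.

It follows that $\liminf\Pr[\mathcal C(\delta J)]\ge3/4$ for some fixed $\delta>0$. If not, we could choose $T_1<T_2<\cdots$ with $J_{T_n}\ge n$ and $\Pr[\mathcal C(J_{T_n}/n)]<3/4$, contradicting the previous statement. The event $\mathcal C(\kappa)$ grows as $\kappa$ decreases, so we may assume $\delta^{-2r}\ge\bar a$. Then $\mu\le\mu':=(\delta J)^{-2r}$.

*Step 2: the estimator responds to a number of directions of order $J$.* For a small $\gamma>0$, let $m=\lfloor\gamma J\rfloor$, and let $\mathcal F$ be the span of $e_{m+1},\dots,e_{2m}$. Let $u_1,\dots,u_n$ be an $H$-orthonormal basis of $\mathcal F\cap\ker\bar A_1$, chosen as a function of $\mathbf Z$. For large $T$, $n\ge m-k_T\ge m/2$. Moreover,

$$\|u_i\|^2\le1/w_m,\qquad\sum_i\langle u_i,u\rangle_H^2\le w_{2m}\|u\|^2\quad\text{for all }u\in H. \tag{18}$$

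By spectral calculus, $J\mu\Sigma\preceq J\mu'(S^*S+J\mu')^{-1}$. On $\mathcal C(\delta J)$, therefore,

$$J\mu\langle u_i,\Sigma u_i\rangle_H\le\sup_{u\ne0}\frac{J\mu'\langle u_i,u\rangle_H^2}{|Su|^2+J\mu'\|u\|_H^2}\le\frac{\mu'w_{2m}}{c_2}\le C(\gamma/\delta)^{2r}.$$

Fix $\gamma$ so that this is at most $1/2$. Since $\Psi\mathbf u_i=u_i-J\mu\Sigma u_i$,

$$\sum_i\langle u_i,\Psi\mathbf u_i\rangle_H\ge n/2. \tag{19}$$

*Step 3: this response requires large weights.* Let $B$ be a matrix depending only on $\mathbf Z$, with $\|B\|\le C$. Since $\bar Au_i=\bar A_2u_i$, B.1 and (18) give

$$E\Big[\sum_i|B\mathbf u_i|^2\,\Big|\,\mathbf Z\Big]\le\frac{Cn}{w_m}\big(\|B\|_{HS}^2+o_p(J)\big). \tag{20}$$

In the series case take $P=W$, so that $\Psi(I-P)=0$. In the kernel case take $P$ from (8). By (20) and Markov's inequality, each of the bounds

$$\sum_i|P\mathbf u_i|^2\le C_\epsilon nJ/w_m,\qquad\sum_i|W^{1/2}(I-P)\mathbf u_i|^2\le C\epsilon nJ/w_m$$

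holds with probability at least $7/8-o(1)$. Let $\mathcal G$ be the event that both hold together with $\mathcal C(\delta J)$. It depends only on $(\mathbf X,\mathbf Z)$ and has probability at least $1/2-o(1)$.

We have $\|\Sigma S^*\|\le(J\mu)^{-1/2}$. In the kernel case, on $\mathcal G$,

$$\Big|\sum_i\langle u_i,\Psi(I-P)\mathbf u_i\rangle_H\Big|\le Cn\sqrt{\epsilon/(\mu w_m)}.$$

Since $\mu w_m\ge c\underline a\gamma^{2r}$, this is at most $n/4$ for a small fixed $\epsilon$. In both cases, (19), the Cauchy–Schwarz inequality and (18) now give, on $\mathcal G$,

$$\frac{n^2}{16}\le\Big(\sum_i\langle u_i,\Psi P\mathbf u_i\rangle_H\Big)^2\le\Big(\sum_{t,i}\langle u_i,\psi_t\rangle_H^2\Big)\sum_i|P\mathbf u_i|^2\le CnJ\frac{w_{2m}}{w_m}\sum_t\|\psi_t\|^2.$$

The ratio $w_{2m}/w_m$ is bounded and $n\ge cJ$. Hence $\sum_t\|\psi_t\|^2\ge c_3>0$ on $\mathcal G$.

### A.4.3 From variance to inconsistency

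Condition on $(\mathbf X,\mathbf Z)$. Then $\hat\varphi-\varphi_0=b+\sum_t\psi_t\varepsilon_t$, with $b$ fixed and the $\varepsilon_t$ independent and centered. Put $\nu=\|b\|^2+\sum_t\|\psi_t\|^2$. By B.3,

$$E\|\hat\varphi-\varphi_0\|^2\ge c\nu,\qquad E\|\hat\varphi-\varphi_0\|^4\le C\nu^2.$$

By the Paley–Zygmund inequality, $\|\hat\varphi-\varphi_0\|^2\ge c\nu/2$ with conditional probability bounded away from zero. Since $\nu\ge c_3$ on $\mathcal G$, the estimator is inconsistent. This completes the proof of Theorem 2.

## Appendix 5: Nonlinear moment restrictions

### A.5.1 Expansion of the penalized criterion

Multiply $g(y,\cdot)$ by a smooth cutoff equal to one on $\mathcal I$, and expand the product in a Fourier series. By B.6,

$$g(y,v)=\sum_{j\ge1}j^{-4}b_j(y)\chi_j(v),\qquad v\in\mathcal I,$$

where $|b_j|\le C$ and the trigonometric functions $\chi_j$ satisfy $|\chi_j|\le1$ and $|\chi_j'|\le Cj$.

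Define $\phi_{jk}(y,x)=j^{-2}b_j(y)\tilde e_k(x)$. This map is admissible. Property (a) follows from (14). Property (b) follows from B.1 and the Cauchy–Schwarz inequality in $j$. For (c), the coordinates with $\max(j,k)>n$ contribute at most $C(\kappa n^{-3}+\kappa^2n^{-1})$.

We have $g_\varphi=\langle\theta,\phi\rangle$, where $(\theta_{jk})_k$ are the coordinates of $j^{-2}\chi_j\circ\varphi$ in the basis $(\tilde e_k)$. By the chain rule,

$$|\theta|^2=\sum_jj^{-4}\|\chi_j\circ\varphi\|_\kappa^2\le C(1+\kappa^{-2}\|\varphi\|_H^2).$$

Next, $g_\varphi$ is uniformly bounded on $\Theta$, and $\operatorname{Var}(g_\varphi|Z)=A(g_\varphi^2)-(Ag_\varphi)^2$. So B.7 and (11) give $J^{-1}D(g_\varphi)=V(\varphi)+o_p(1)$ uniformly.

Put $\mu=T\lambda_T/J$ and choose $\kappa$ as in (16). By (12), uniformly on $\Theta$,

$$\frac TJ\big(Q_T(\varphi)+\lambda_T\|\varphi\|_H^2\big)=(1+o_p(1))\Big(\frac{|Mg_\varphi|^2}J+\mu\|\varphi\|_H^2\Big)+V(\varphi)+o_p(1). \tag{21}$$

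### A.5.2 Proof of Theorem 3

(i) Compare $\hat\varphi$ with $\varphi_0$ in (21), noting that $Mg_{\varphi_0}=0$. W.p.a.1,

$$\frac{|Mg_{\hat\varphi}|^2}{2J}+\frac\mu2\|\hat\varphi\|_H^2+V(\hat\varphi)\le V(\varphi_0)+2\mu\|\varphi_0\|_H^2+o_p(1). \tag{22}$$

Multiplying by $J/T$ and using Lemma A.3 (ii) gives $Q_\infty(\hat\varphi)\xrightarrow{p}0$.

Fix $\epsilon>0$. By (7), there is $\delta>0$ such that $Q_\infty(\varphi)\le\delta$ and $V(\varphi)\le V(\varphi_0)+\delta$ together imply $\|\varphi-\varphi_0\|<\epsilon$. Let $\mu_0=\delta/(4\|\varphi_0\|_H^2+1)$. When $\mu\le\mu_0$, (22) shows that both inequalities hold at $\hat\varphi$, outside an event of vanishing probability.

When $\mu>\mu_0$, we use the compactness argument of GS and CP. Outside an event of vanishing probability, (22) places $\hat\varphi$ in the compact set $\{\varphi\in\Theta:\|\varphi\|_H^2\le C(1+1/\mu_0)\}$. By continuity and Assumption 1, $Q_\infty$ is bounded away from zero on the part of this set where $\|\varphi-\varphi_0\|\ge\epsilon$. Hence $\Pr[\|\hat\varphi-\varphi_0\|\ge\epsilon]\to0$.

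(ii) By Markov's inequality, $|Mg_{\varphi_T}|^2=O_p(TQ_\infty(\varphi_T))=o_p(J)$. Comparing $\hat\varphi$ with $\varphi_T$ in (21) gives $V(\hat\varphi)\le V(\varphi_T)+o_p(1)$. So $V(\hat\varphi)\le V(\varphi_0)-c$ w.p.a.1. The function $V$ is Lipschitz on $\Theta$ for the norm $\|\cdot\|$, and the claim follows.

### A.5.3 Proof of Proposition 4

For numbers $0<a_k\le2^{-k-2}$, let

$$f(x|z)=1+2\sum_{k\ge1}a_k\cos(\pi kx)\cos(\pi kz)\in[1/2,3/2].$$

Let $Y$ be bounded and independent of $(X,Z)$, with mean zero and variance one. Take $\Theta=\{\varphi\in H:\|\varphi\|_\infty\le1\}$.

Then $X$ is uniform, $E[g_\varphi|Z]=E[\varphi(X)|Z]$, and $E[\cos(\pi kX)|Z]=a_k\cos(\pi kZ)$. So $\varphi_0=0$ is identified. The nonzero singular values of $A$ are $1$ and the $a_k$, which gives $d_T=O(\log T)$. Thus Assumptions 1 and 3 and Conditions B.1 and B.6 hold.

We have $V(\varphi_0)=4E\omega(Z)$. For $|v|\le1$, $v^2+4\cos^2v\le4-v^2$. For $\varphi(x)=\cos(\pi kx)$ with $k\ge1$, it follows that

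$$\operatorname{Var}(g_\varphi|Z)\le E[\varphi(X)^2+4\cos^2\varphi(X)\mid Z]\le4-\tfrac14.$$

Hence $V(\varphi)\le\frac{15}{16}V(\varphi_0)$. Also $Q_\infty(\varphi)=a_k^2/2$ and $\|\varphi\|_H^2\le Ck^2$.

Let $\mu_T=T\lambda_T/J\to0$. By Theorem 3 (ii) with $\varphi_T(x)=\cos(\pi n_Tx)$, it suffices to find positive integers $n_T$ with $\mu_Tn_T^2\to0$ and $a_{n_T}\le1/T$.

Take $n_T=\lceil\mu_T^{-1/4}\rceil$, and let $a_k$ be the smallest of $2^{-k-2}$ and the numbers $1/T$ with $n_T=k$. Since $n_T\to\infty$, there are finitely many such $T$ for each $k$, so $a_k>0$. This proves the first statement. If $\mu_T\log^2T\to0$, take instead $a_k=2^{-k-2}$ and $n_T=\lceil\log_2T\rceil$, which proves the second.
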